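# Minimax Regret and the Exact Trade-off for Bandits with Ranking Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandits with ranking feedback, the learner sees only the order of the arms' empirical means. For $n$ Gaussian arms and horizon $T$, Maran et al. (2024) obtained regret $O(n^4\log^2(T)\sqrt T)$. They also proved that instance-dependent regret $T^\alpha$ and instance-independent regret $T^\beta$ require $2\alpha+\beta\ge1$. We give the sharp form of both results. First, the minimax regret is $\Theta(\sqrt{nT})$, with no logarithmic factor, just as with numerical rewards. Our algorithm reads only the first entry of the ranking, and it needs only bounded fourth moments and variances bounded away from zero. Second, with Gaussian rewards, exponents $\alpha,\beta\in(0,1]$ are jointly achievable if and only if $\beta\ge1/2$ and $\alpha+\beta\ge1$. One algorithm attains the whole frontier, and the lower bound holds on almost every instance. In particular, every minimax optimal policy suffers regret $\Omega(\sqrt T)$ on almost every fixed Gaussian instance.

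## 1 Introduction

In a stochastic multi-armed bandit, a learner repeatedly pulls one of $n$ arms and competes with the arm of largest mean. When rewards are observed, one policy can have regret $O(\sqrt{nT})$ in the worst case and $O(\log T)$ on each fixed instance [Lattimore and Szepesvári, 2020].

Maran et al. [2024] asked how much of this survives when the learner is told only how the empirical means are ordered. Their R-LPE algorithm has worst-case regret $62n^4\log^2(T)\sqrt T$ for Gaussian rewards. Their DREE algorithm has slightly superlogarithmic regret on each instance. They showed that these two kinds of guarantee are incompatible, through the necessary condition $2\alpha+\beta\ge1$. We determine both the minimax rate and the exact extent of this incompatibility.

**Original contributions.** We introduce Leader-Credit Exploration (LCE), an algorithm with one parameter $m$ and regret $O(nm+T/m)$. Taking $m\asymp\sqrt{T/n}$ gives the optimal rate $\sqrt{nT}$. The guarantee allows heavy-tailed, asymmetric and discrete noise, with a different law for each arm. It holds even if the feedback is reduced to the name of the top-ranked arm.

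We also prove that a policy with worst-case regret $B$ has regret at least $cT/B-1$ on almost every Gaussian instance, where $c>0$ depends only on the instance. This strengthens $2\alpha+\beta\ge1$ to $\alpha+\beta\ge1$. For example, it raises the instance-dependent cost of minimax optimality from $T^{1/4}$ to $T^{1/2}$. For each fixed $n$, LCE matches this bound from superlogarithmic instance-dependent regret up to $\sqrt T$.

**Related works.** The model is due to Maran et al. [2024], as is the idea of proving lower bounds from runs in which the ranking never changes. Liu et al. [2026] study a non-stochastic extension with Plackett–Luce rankings. Dueling bandits [Yue et al., 2012] provide a fresh comparison at each round, whereas successive rankings here are strongly dependent.

Greedy play with a preset exploration schedule also uses only the top-ranked arm. It appears in DREE, in Cowan and Katehakis [2015] and in Qi et al. [2023], with instance-dependent guarantees. Subsampling methods [Chan, 2020] compare challengers with a heavily sampled leader, as we do, but they need the rewards.

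Our analysis borrows three ideas. Organizing the regret by how far the best arm is underestimated comes from the analysis of MOSS [Audibert and Bubeck, 2009]. Lemma 3 is a version of known moving-boundary estimates [Uchiyama, 1980, Denisov et al., 2018], and follows the martingale method of the latter paper. Lemma 1 uses the fact that a difference of Gaussian sample means is a Brownian motion on a suitable clock, whatever the allocation [Robbins and Siegmund, 1974].

**Paper structure.** Section 2 fixes the model. Section 3 presents the lower bound, the algorithm, its two guarantees and the resulting trade-off. Appendix A proves the lower bound, and Appendix B proves the upper bounds.

## 2 Problem formulation

**Setting and interaction.** There are $n\ge2$ arms. The $k$-th pull of arm $i$ yields $X_{i,k}\sim\nu_i$, with mean $\mu_i\in[0,1]$, and all rewards are independent. Let $\hat\mu_i(k)$ be the average of the first $k$ rewards of arm $i$, with $\hat\mu_i(0)=0$. The *count* $Z_i$ is the current number of pulls of arm $i$.

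After each pull, the learner observes the arms sorted by decreasing $\hat\mu_i(Z_i)$, with ties resolved in favor of the lower index. We call the first arm in this ranking the *leader*.

For $\kappa\ge1$, let $\mathcal E_\kappa$ be the class of instances with
$$\operatorname{Var}(X_{i,1})\ge1/\kappa,\qquad \mathbb E(X_{i,1}-\mu_i)^4\le\kappa\qquad\text{for all }i.$$
Let $\mathcal G\subset\mathcal E_3$ be the class of unit-variance Gaussian instances.

**Policies and regret.** A policy $\pi$ may be randomized and, like R-LPE, may know $T$. Write $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$. If $i_t$ is the arm pulled at round $t$, we set
$$R_T(\pi,\nu)=\mathbb E\sum_{t=1}^T\Delta_{i_t},\qquad \overline R_T(\pi)=\sup_{\nu\in\mathcal G}R_T(\pi,\nu).$$
The positive constants $c,C$ may change from line to line. They depend only on $\kappa$ unless another argument is displayed.

## 3 Analysis in the stochastic setting

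Our lower bounds apply to policies that see the whole ranking. Our upper bounds use only the leader.

### 3.1 Instance-dependent lower bound

The first lemma shows that two close arms can stay in the wrong order for a long time, however their pulls are interleaved.

**Lemma 1 (Ordering lemma).** *Let $d\in(0,1]$ and $0<\epsilon\le d/40$. Let arms 1 and 2 have laws $\mathcal N(\mu,1)$ and $\mathcal N(\mu+\epsilon,1)$. Fix a finite, coordinatewise nondecreasing sequence of pairs $(k_t,l_t)$ of positive integers with $l_t\le\epsilon^{-2}$. Then, with probability at least $c(d)\,\epsilon$,*
$$\hat\mu_1(k_t)>\hat\mu_2(l_t)\ \text{ for all }t,\qquad \hat\mu_1(k),\hat\mu_2(k)>\mu-d\ \text{ for all }k\ge1.$$

Suppose that a policy abandons a trailing arm after $H$ pulls. With $\epsilon=H^{-1/2}$, it then loses about $\epsilon T$ with probability of order $\epsilon$. This leads to the following bound.

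**Theorem 1 (Instance-dependent lower bound).** *Let $\nu\in\mathcal G$ satisfy, after relabeling, $\mu_1>\mu_2>\max\{0,\mu_3,\dots,\mu_n\}$. There is $c(\nu)>0$ such that, for every policy $\pi$ and every $T$,*
$$\bigl(1+R_T(\pi,\nu)\bigr)\,\overline R_T(\pi)\ge c(\nu)\,T.$$

### 3.2 Instance-independent upper bound

LCE takes an integer $L\ge1$. Put $u_r=32^r$ and $m=\sqrt{u_L}$.

**Definition 1 (Credit).** *The credit $a_i$ of arm $i$ is the smallest integer $a\ge0$ such that, so far, arm $i$ has never been the leader with a count above $u_a$.*

**Definition 2 (Target).** *For $1\le r\le L$ and $0\le a<r$, let*
$$q(a,r)=\min\bigl\{r-a,\ \lceil5(L-a)/6\rceil\bigr\},\qquad K(a,r)=u_a\,8^{q(a,r)}.$$
*For $a\ge r$, let $K(a,r)=u_r$.*

**Algorithm 1** Leader-Credit Exploration (LCE)

```
1: pull every arm once
2: for r = 1, ..., L do
3:     draw distinct slots θ_1, ..., θ_n uniformly from {1, ..., 2n·u_r}
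4:     for s = 1, ..., 2n·u_r do
5:         while the leader has count < u_r: pull the leader
6:         if s = θ_i for some i then
7:             while Z_i < K(a_i, r): pull i          (trial of arm i)
8:         else pull the leader once
9: pull the leader in all remaining rounds
```

The leader, the counts and the credits are updated after every pull, including within a trial. We call iteration $r$ of Line 2 *phase $r$*.

No arm is eliminated. An arm that last led at count about $\ell$ is explored up to count about $m\sqrt\ell$, and leading again raises this allowance. While its credit stays fixed, its target grows by a factor of at most 8 per phase, against 32 for $u_r$. It is therefore compared with increasingly accurate leaders. The random slots make the leader faced in a trial a typical one, which avoids a union bound over the arms.

**Theorem 2 (Instance-independent upper bound).** *For all $n$, $L$, $T$ and $\nu\in\mathcal E_\kappa$, LCE satisfies*
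$$R_T\le C\,(nm+T/m).$$

*Proof. (Sketch)* An arm with gap $\Delta$ typically stops leading by count $\Delta^{-2}$. Its trials then take $O(m/\Delta)$ pulls and cost $O(m)$. The best arm runs out of allowance while underestimated by $\epsilon$ with probability $O(1/(m\epsilon))$, which costs $O(T/m)$ at each scale $\epsilon$. Two further estimates let us sum over scales without loss. The failure probability decays faster once two arms are $\epsilon$-optimal, and bad arms collect less credit when many arms are $\epsilon$-optimal. The full proof is in Appendix B. $\square$

**Corollary 1 (Minimax regret).** *For $T\ge n$, the minimax regret over $\mathcal G$, and over $\mathcal E_\kappa$ for each $\kappa\ge3$, is $\Theta(\sqrt{nT})$. This holds whether the learner observes the rewards, the ranking, or only the leader.*

*Proof.* Apply Theorem 2 with the least $L\ge1$ such that $m\ge\sqrt{T/n}$. Conversely, even a policy that observes rewards has regret at least $\sqrt{(n-1)T}/27$ on some instance in $\mathcal G$ [Lattimore and Szepesvári, 2020, Theorem 15.2]. $\square$

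### 3.3 Instance-dependent upper bound

On a fixed instance, the term $T/m$ can be replaced by a much smaller one.

**Theorem 3 (Instance-dependent upper bound).** *Let $\nu\in\mathcal E_\kappa$ have 1-subgaussian noise and smallest positive gap $\Delta$. Then LCE satisfies*
$$R_T\le Cnm+C\sum_{i:\Delta_i>0}\frac1{\Delta_i}+Te^{-m\Delta^2/8}.$$

### 3.4 Instance dependent/independent trade-off

Fix $n$, and let $f(T)\le\sqrt T$ satisfy $f(T)/\log T\to\infty$. With $m\asymp f(T)$, LCE has regret $O(f(T))$ on each Gaussian instance and $O(T/f(T))$ in the worst case. By Theorem 1, no policy can improve the order of either bound while keeping the other. For polynomial rates we obtain a complete description.

**Corollary 2 (Exact trade-off).** *Fix $n\ge2$ and $\alpha,\beta\in(0,1]$. There are policies $(\pi_T)$ with*
$$R_T(\pi_T,\nu)=O(T^\alpha)\ \text{ for each }\nu\in\mathcal G,\qquad \overline R_T(\pi_T)=O(T^\beta)$$
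*if and only if $\beta\ge1/2$ and $\alpha+\beta\ge1$.*

*Proof.* Necessity follows from Corollary 1 and Theorem 1. For sufficiency, take $f(T)=T^{\min\{\alpha,1/2\}}$. $\square$

We have not optimized constants, and our upper bounds use the lower bound on the variances. The dependence on $n$ is optimal in Corollary 1, but we do not claim that it is optimal in Theorem 3.

## References

- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
- H. P. Chan. The multi-armed bandit problem: An efficient nonparametric solution. *Annals of Statistics*, 48, 2020.
- W. Cowan and M. N. Katehakis. Asymptotic behavior of minimal-exploration allocation policies: Almost sure, arbitrarily slow growing regret. arXiv:1505.02865, 2015.
- D. Denisov, A. Sakhanenko, and V. Wachtel. First-passage times for random walks with nonidentically distributed increments. *Annals of Probability*, 46, 2018.
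- L. E. Dubins and L. J. Savage. A Tchebycheff-like inequality for stochastic processes. *PNAS*, 53, 1965.
- T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 56, 1960.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- M. Liu, Y. Chen, Z. Fan, G. Farina, A. Ozdaglar, and K. Zhang. Online learning and equilibrium computation with ranking feedback. arXiv:2603.19221, 2026.
- D. Maran, F. Bacchiocchi, F. E. Stradi, M. Castiglioni, N. Gatti, and M. Restelli. Bandits with ranking feedback. *NeurIPS*, 2024.
- H. Qi, F. Guo, and L. Zhu. Forced exploration in bandit problems. arXiv:2312.07285, 2023.
- H. Robbins and D. Siegmund. Sequential tests involving two populations. *JASA*, 69, 1974.
- K. Uchiyama. Brownian first exit from and sojourn over one sided moving boundary and application. *Z. Wahrsch. Verw. Gebiete*, 54, 1980.
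- Y. Yue, J. Broder, R. Kleinberg, and T. Joachims. The K-armed dueling bandits problem. *JCSS*, 78, 2012.

## A Proofs of the instance-dependent lower bound

The centered empirical means of a unit-variance Gaussian arm have the joint law of $(V(1/k))_{k\ge1}$, where $V$ is a standard Brownian motion. Indeed, the covariances agree. In particular, they all stay in any given neighborhood of zero with positive probability.

**Proof of Lemma 1.** Represent the two arms by independent Brownian motions $V_1,V_2$. Join $(0,0)$, the points $(1/k_t,1/l_t)$ and $(1,1)$ by a nondecreasing polygonal curve, and continue it along the diagonal. Parametrize it as $(s_1(v),s_2(v))$ with $s_1(v)+s_2(v)=v$. Set
$$M(v)=\bigl(V_1(s_1(v)),V_2(s_2(v))\bigr),\qquad U=M_1-M_2.$$
Then $M$ is a continuous martingale with independent increments, $|M(v)|^2-v$ is a martingale, and $U$ is a standard Brownian motion. Since $1/k_t+1/l_t\in[\epsilon^2,2]$, it suffices that $U>\epsilon$ on $[\epsilon^2,2]$ and $|M|<d$ on $[0,2]$. Put $\eta=d/8$. We impose three successive conditions.

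1. We ask that $U(\epsilon^2)\in[2\epsilon,3\epsilon]$ and that $|M|<d/4$ on $[0,\epsilon^2]$. By Doob's inequality, this has probability at least $0.02-16\epsilon^2/d^2\ge0.01$.

2. Let $\tau$ be the first exit of $U$ from $(\epsilon,\eta)$ after time $\epsilon^2$. We ask that $U(\tau)=\eta$ and that $|M-M(\epsilon^2)|<d/4$ on $[\epsilon^2,\tau]$. Given the first condition, the exit is at $\eta$ with probability at least $\epsilon/\eta$, and $\mathbb E[\tau-\epsilon^2]\le2\epsilon\eta$. By Doob's inequality, the displacement bound fails with probability at most $32\epsilon\eta/d^2=\epsilon/(2\eta)$. So this step succeeds with probability at least $\epsilon/(2\eta)$.

3. We ask that each coordinate of $M$ move by less than $\eta/4$ during $[\tau,\tau+2]$. By the strong Markov property, this has conditional probability at least $\mathbb P(\sup_{[0,2]}|V|<\eta/4)^2>0$.

Together these conditions imply the required event. $\square$

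**Proof of Theorem 1.** Let $y>0$ be the midpoint of $\mu_2$ and $\max\{0,\mu_3,\dots,\mu_n\}$, and put $d=\mu_2-y$. Let $\omega$ consist of the policy's random seed and the rewards of arms $3,\dots,n$. Let $G$ be the event that all empirical means of those arms stay below $y$. Then $\mathbb P(G)>0$.

For $\omega\in G$, define a *reference run* by feeding the policy the following rankings. The arms among $1,2$ that have been pulled come first, in that order. The remaining arms follow, sorted by their empirical means. This run is determined by $\omega$. Let $h(\omega)$ be its number of pulls of arm 2.

Under $\nu$, the event
$$\hat\mu_1(k)>\mu_2+\Delta_2/2>\hat\mu_2(l)>y\quad\text{for all }k,l\ge1$$
has some probability $p>0$ and is independent of $\omega$. On its intersection with $G$, the actual run is the reference run. Hence $R_T(\pi,\nu)\ge p\Delta_2\,\mathbb E[h;G]$.

Set $H=C(\nu)(1+R_T(\pi,\nu))$ and $\epsilon=H^{-1/2}$. For $C(\nu)$ large enough, we have $\epsilon\le\min\{\Delta_2,d/40\}$, and Markov's inequality gives $\mathbb P(G,\,h\le H)\ge\mathbb P(G)/2$. The first round alone gives $\overline R_T(\pi)\ge1/2$, so the theorem holds if $H>T/2$. Assume $H\le T/2$.

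Obtain $\nu'\in\mathcal G$ by changing the first two means to $\mu_2$ and $\mu_2+\epsilon$. The law of $\omega$ is unchanged. Fix $\omega\in G$ with $h\le H$, and apply Lemma 1 to the pairs of positive counts $(Z_1,Z_2)$ in the reference run. On the event of that lemma, induction on the round shows that the actual run is the reference run. Every arm other than 2 has gap at least $\epsilon$ in $\nu'$. Thus
$$\overline R_T(\pi)\ge\frac{\mathbb P(G)}2\cdot c(d)\epsilon\cdot\epsilon(T-H)\ge c(\nu)\frac TH.\qquad\square$$

**Remark (Bernoulli rewards).** Maran et al. prove $2\alpha+\beta\ge1$ using Bernoulli instances. The condition $\alpha+\beta\ge1$ is necessary for that class too. Let $R$ be the regret for the means $(1,0,\dots,0)$, where the ranking is constant, and put $H=1+2R/(n-1)$. Some arm $i\ge2$ is pulled at most $H$ times with probability at least $1/2$. Now give arm $i$ mean $1/(2H)$ and all other arms mean 0. With probability at least $1/2$, its first $\lfloor H\rfloor$ rewards vanish, and zero rewards leave the ranking unchanged. The regret is therefore at least $(T-H)/(8H)$.

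## B Proofs of the regret upper bounds

We let LCE run forever and label the arms so that $0=\Delta_1\le\Delta_2\le\cdots$. The tie-breaking rule plays no role here. Let $Z_{i,r}$ be the count of arm $i$ at the end of phase $r$. With $\sup\emptyset=0$, define
$$S_i(k)=k(\hat\mu_i(k)-\mu_i),\qquad W_i^\pm(\epsilon)=\sup\{k\ge1:\pm S_i(k)>\epsilon k\}.$$

### B.1 Random walk estimates

In this subsection we omit the index of the arm.

**Lemma 2.** *There is $c_0=c_0(\kappa)>0$ such that, for all integers $N\ge1$ and all $\epsilon\in(0,1]$:*

*(a) $\mathbb ES(N)^4\le CN^2$, $\ \mathbb ES(N)^+=\mathbb ES(N)^-\ge c\sqrt N$, and $\mathbb P(S(N)\ge c_0\sqrt N)\ge c_0$;*

*(b) $\mathbb P(W^\pm(\epsilon)\ge N)\le C(N\epsilon^2)^{-2}$ and $\mathbb EW^\pm(\epsilon)\le C\epsilon^{-2}$;*

*(c) $\mathbb P\bigl(W^-(\epsilon)\ge N\mid S(1),\dots,S(N)\bigr)\le C\,(S(N)^2+N)/(N\epsilon)^2$.*

*Proof.* Expanding the fourth power gives $\mathbb ES(N)^4\le3\kappa N^2$. Since $\mathbb ES(N)^2\ge N/\kappa$, Hölder's inequality gives $\mathbb E|S(N)|\ge c\sqrt N$. The Paley–Zygmund inequality for $S(N)^+$ completes (a).

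If $W^\pm(\epsilon)\ge N$, then for some $h\ge0$ the maximum of $|S|$ on $[N,2^{h+1}N]$ exceeds $\epsilon2^hN$. Apply Doob's inequality and sum over $h$. Fourth moments give the tail bound in (b), and conditional second moments give (c). Summing the tail bound, truncated at 1, gives the expectation. $\square$

**Lemma 3 (Boundary lemma).** *Let $k_q=8^qk_0$ for an integer $k_0\ge1$. Let $0\le p\le Q$, and let $\beta_{p+1},\dots,\beta_Q\ge0$ have sum at most 14. Define*
$$B_q=\{S(k)\le\beta_q\sqrt{k_q}\ \text{ for all }k\in(k_{q-1},k_q]\}.$$
*Then*
$$\mathbb P\Bigl(\bigcap_{q=p+1}^QB_q\ \Big|\ S(1),\dots,S(k_p)\Bigr)\le C\,\frac{|S(k_p)|+\sqrt{k_p}}{\sqrt{k_Q}}.$$

*Proof.* We may take $p=0$, condition on $S(k_0)=s$, and set $\beta_0=0$. Let $\tau>k_0$ be the first time one of the inequalities fails. Put $v_q=\sqrt{k_q}\,\mathbb P(\tau>k_q)$.

The inequality of Harris [1960] states that two nonincreasing functions of independent variables are nonnegatively correlated. Apply it to $\mathbf 1\{\tau>k_q\}$ and $(s-S(k_q))^+$, as functions of the increments. With Lemma 2(a) and optional stopping, for $q\ge1$ we get
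$$\begin{aligned}
c\,v_q&\le\mathbb E[(s-S(k_q))^+;\tau>k_q]\\
&\le\mathbb E[s-S(k_q);\tau>k_q]+|s|+\beta_qv_q\\
&=\mathbb E[S(\tau)-s;\tau\le k_q]+|s|+\beta_qv_q.
\end{aligned}$$

Let $\xi_h$ be the largest absolute increment in $(k_{h-1},k_h]$. If $\tau$ lies in this block, then
$$S(\tau)-s\le|s|+(\beta_{h-1}+\beta_h)\sqrt{k_h}+\xi_h.$$
The variable $\xi_h$ is independent of $\{\tau>k_{h-1}\}$, and $\mathbb E\xi_h\le(\kappa k_h)^{1/4}$. Using also $v_q\le\sqrt8\,v_{q-1}$, we obtain
$$v_q\le C|s|+C\sum_{h=1}^q\bigl(\beta_{h-1}+\beta_h+k_h^{-1/4}\bigr)v_{h-1}.$$
The coefficients have bounded sum, and $v_0=\sqrt{k_0}$. The discrete Gronwall inequality gives $v_Q\le C(|s|+\sqrt{k_0})$. $\square$

### B.2 Credits and trials

We first record some deterministic facts. Define
$$\psi_r(N)=(N/u_r)^{3/4}+\sqrt N/m,$$
so that $\psi_r(N)\le2\sqrt{N/u_r}$ for $N\le u_r$. For $a<r$,
$$8^{-q(a,r)/2}\le\psi_r(K(a,r)).\tag{1}$$
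Indeed, if $q(a,r)=r-a$, the left side equals $(K(a,r)/u_r)^{3/4}$. Otherwise $K(a,r)\ge u_a8^{5(L-a)/6}=m\sqrt{u_a}$, and the left side equals $\sqrt{u_a/K(a,r)}\le\sqrt{K(a,r)}/m$.

For fixed $r$ and $a<r$, Definition 2 shows that successive targets $K(a,r)$ have ratio at least 4. It also shows that each value of $q(a,r)$ occurs for at most two values of $a$. For every $a$,
$$K(a,r)\le\min\{u_r,\,8m\sqrt{u_a}\},\qquad K(a,L)\ge m.\tag{2}$$

Up to the end of phase $r$, Lines 1, 5 and 7 pull only arms with count below $u_r$. Line 8 makes at most $2n\sum_{j\le r}u_j$ pulls. Hence
$$\textstyle\sum_iZ_{i,r}\le4nu_r.\tag{3}$$

**Lemma 4 (Random slot lemma).** *Let $Y_{i,r}$ be the leader's empirical mean at the start of the trial of arm $i$ in phase $r$. For $z>0$,*
$$\mathbb P(Y_{i,r}>\mu^*+z)\le C(u_rz^2)^{-2}.$$

*Proof.* Condition on all rewards, on the slots of earlier phases, and on $\theta_j$ for $j\ne i$. Then $\theta_i$ is uniform over at least $nu_r$ free slots. Consider an auxiliary run of phase $r$ that executes Line 8 at every free slot. It agrees with the actual run until the trial of arm $i$ starts.

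At each free slot, the auxiliary run pulls in Line 8 a leader $j$ with some count $k\ge u_r$. No pair $(j,k)$ occurs twice. The conditional probability is therefore at most
$$\frac1{nu_r}\sum_{j=1}^n\sum_{k\ge u_r}\mathbf 1\{\hat\mu_j(k)>\mu_j+z\}.$$
Each indicator has expectation at most $C(kz^2)^{-2}$ by Lemma 2(a). Summing proves the claim. $\square$

Now fix an arm $i$ and an integer $a\ge0$, and put $k_q=8^qu_a$. Let $\mathcal F_k$ be generated by all slots, all rewards of the other arms, and $X_{i,1},\dots,X_{i,k}$. For $k>k_0$, define
$$A_k=A_k^{i,a}=\{\text{arm }i\text{ gets a }k\text{-th pull and has credit }a\text{ right after it}\}\in\mathcal F_k.$$
Leading with a count above $k_0$ makes the credit exceed $a$. Consequently, the events $A_k$ decrease in $k$.

A trial ends only when the count has reached the current target. Thus, for every phase $r$,
$$Z_{i,r}\ge u_r,\quad\text{or, for some }a<r,\quad Z_{i,r}\ge K(a,r)\ \text{ and }\ A^{i,a}_{K(a,r)}\text{ holds}.\tag{4}$$

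Let $z_q=2^{-q/8}/\sqrt{k_q}$. For $q\ge2$, let $D_q$ be the event that pull $k_{q-1}+1$ of arm $i$ occurs in its trial of a phase $r\ge a+q$ with $Y_{i,r}>\mu^*+z_q$. Let $D_1$ be the sure event. Then $D_q\in\mathcal F_{k_q}$, and summing Lemma 4 over $r\ge a+q$ gives
$$\mathbb P(D_q)\le C\,2^{-7q/2}.\tag{5}$$

Let $B_q$ be the event of Lemma 3 for $S_i$, with $\beta_q=2^{-q/8}+\Delta_i\sqrt{k_q}$. These numbers satisfy $\sum_{q=1}^Q\beta_q\le14$ whenever $k_Q\Delta_i^2\le1$. We claim that
$$A_{k_q}\subseteq D_q\cup B_q.\tag{6}$$
This is trivial for $q=1$. For $q\ge2$, on $A_{k_q}$, arm $i$ never leads at count $k_{q-1}$. Its next pull is thus in a trial with $K(a,r)>k_{q-1}$. This forces $r\ge a+q$ and $K(a,r)\ge k_q$, so the whole block $(k_{q-1},k_q]$ belongs to that trial. During the block, the other empirical means are fixed and arm $i$ does not lead. Hence $\hat\mu_i(k)\le Y_{i,r}$ throughout the block, which implies $B_q$ unless $D_q$ holds.

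**Lemma 5 (Credit lemma).** *If $Q\ge1$ and $k_Q\Delta_i^2\le1$, then for every $E\in\mathcal F_0$,*
$$\mathbb P(E\cap A_{k_Q})\le C\,\mathbb P(E)^{1/4}\,8^{-Q/2}.$$

*Proof.* Let $p\le Q$ be the last index for which $D_p$ holds. On $A_{k_Q}$, the events $B_{p+1},\dots,B_Q$ hold by (6). A union bound over $p$, Lemma 3 and Hölder's inequality give
$$\begin{aligned}
\mathbb P(E\cap A_{k_Q})&\le\frac C{\sqrt{k_Q}}\sum_{p=1}^Q\mathbb E\bigl[|S_i(k_p)|+\sqrt{k_p};\,E\cap D_p\bigr]\\
&\le C\sum_{p=1}^Q8^{(p-Q)/2}\,\mathbb P(E\cap D_p)^{3/4}.
\end{aligned}$$
By (5), $\mathbb P(E\cap D_p)^{3/4}\le C\,\mathbb P(E)^{1/4}2^{-7p/4}$. The series $\sum_p2^{3p/2-7p/4}$ converges. $\square$

### B.3 Securing a good arm

Fix $\epsilon\in(0,1]$. Call an arm *good* if $\Delta_i\le\epsilon$, and let $g_\epsilon\ge1$ be the number of good arms. Let $\rho=\rho(\epsilon)$ be the first phase $r$ at whose end some good arm has $Z_{i,r}>W_i^-(\epsilon)$. If there is no such phase, set $\rho=L+1$.

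When $\rho\le L$, the leader's empirical mean is at least $\mu^*-2\epsilon$ at all times after phase $\rho$.

**Lemma 6.** *Write $x_r=\epsilon\sqrt{u_r}$. For $1\le r\le L$:*

*(i) $\mathbb P(\rho>r)\le C\bigl(x_r^{-3/2}+(m\epsilon)^{-1}\bigr)$, and hence $\mathbb P(\rho>r)\le C/x_r$;*

*(ii) if $g_\epsilon\ge2$, then $\mathbb P(\rho>r)\le Cx_r^{-21/20}$;*

*(iii) $\mathbb E\,x_{\rho\wedge L}\le C(\epsilon+g_\epsilon^{-1/2})$.*

*Proof.* Write $W_i=W_i^-(\epsilon)$, $x=x_r$ and $F_i=\{Z_{i,r}\le W_i\}$. If $\rho>r$, then $F_i$ holds for every good arm. By (4),
$$F_i\subseteq\{W_i\ge u_r\}\cup\bigcup_{a<r}\Bigl(A^{i,a}_{K(a,r)}\cap\{W_i\ge K(a,r)\}\Bigr).\tag{7}$$

*Part (i).* We prove a stronger bound. For every event $E$ determined by the rewards of arms other than 1,
$$\mathbb P(E\cap F_1)\le C\,\mathbb P(E)^{1/4}\,\psi_r(\epsilon^{-2}).\tag{8}$$

Take $i=1$ and $a<r$, and write $Q=q(a,r)$ and $N=k_Q=K(a,r)$. Let $\tau$ be the first $k>k_0$ at which $A_k$ fails. This is a stopping time, and $A_N=\{\tau>N\}$. Since $\Delta_1=0$, Lemma 5 applies at every scale, so
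$$\mathbb E[\tau\wedge N;E]\le k_1\mathbb P(E)+\sum_{q=1}^{Q-1}k_{q+1}\mathbb P(E\cap A_{k_q})\le C\,\mathbb P(E)^{1/4}N8^{-Q/2}.$$
By Wald's second identity,
$$\mathbb E[S_1(N)^2;E\cap A_N]\le\mathbb E[S_1(\tau\wedge N)^2;E]\le C\,\mathbb E[\tau\wedge N;E].$$
Together with Lemma 2(c), Lemma 5 and (1), this yields
$$\mathbb P(E\cap A_N\cap\{W_1\ge N\})\le C\,\mathbb P(E)^{1/4}\,\psi_r(N)\min\{1,(N\epsilon^2)^{-1}\}.$$
As $a$ increases, $N$ grows by factors of at least 4. Both exponents of $N$ in $\psi_r$ lie strictly between 0 and 1. Hence the sum over $a$ is at most $C\,\mathbb P(E)^{1/4}\psi_r(\epsilon^{-2})$.

By independence, the first event in (7) contributes at most $C\,\mathbb P(E)\min\{1,x^{-4}\}$. This proves (8). Since $\psi_r(\epsilon^{-2})=x^{-3/2}+(m\epsilon)^{-1}$ and $x\le m\epsilon$, part (i) follows.

*Part (ii).* We may assume $x\ge4$. Let $I$ be the set of $a<r$ with $K(a,r)\le x^{1/7}\epsilon^{-2}$. For $a\in I$ and $Q=q(a,r)$, inequality (1) gives
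$$8^Q\ge x^{13/7}/4.\tag{9}$$
So for $q\le3Q/4$ we have $k_q\Delta_2^2\le x^{1/7}8^{-Q/4}\le\sqrt2\,x^{-9/28}\le1$.

Using the events $B_q,D_q$ of arm 2 and credit $a$, with $Q=q(a,r)$, define
$$E=\{W_2\ge x^{1/7}\epsilon^{-2}\}\cup\bigcup_{a\in I}\ \bigcap_{Q/2<q\le3Q/4}B_q,\qquad D=\bigcup_{a\in I}\ \bigcup_{q>Q/2}D_q.$$
By (6) and (7), $F_2\subseteq E\cup D$. The event $E$ depends only on the rewards of arm 2.

Each value of $Q$ occurs at most twice. Lemmas 2 and 3, with (5) and (9), therefore give
$$\mathbb P(E)\le Cx^{-2/7}+C\sum_{a\in I}8^{-Q/8}\le Cx^{-1/5},\qquad \mathbb P(D)\le C\sum_{a\in I}8^{-7Q/12}\le Cx^{-13/12}.$$
Applying (8), we conclude that
$$\mathbb P(F_1\cap F_2)\le Cx^{-1/20}x^{-1}+Cx^{-13/12}\le Cx^{-21/20}.$$

*Part (iii).* We use
$$\mathbb E\,x_{\rho\wedge L}\le C\epsilon+C\sum_{r<L}x_r\,\mathbb P(\rho>r),\tag{10}$$
where the sequence $x_r$ is geometric and $x_L=m\epsilon$. If $g:=g_\epsilon$ equals 1, part (i) and $\mathbb P(\rho>r)\le1$ bound the right side by $C$.

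Suppose that $g\ge2$. Put $N=\lceil1/(g\epsilon^2)\rceil$ and $y=\epsilon\sqrt N$, so that $g^{-1/2}\le y\le g^{-1/2}+\epsilon$. We claim that
$$\mathbb P(\rho>r)\le C\psi_r(N)+Ce^{-c\sqrt g}.\tag{11}$$
This is trivial if $N>u_r$, so assume $N\le u_r$.

For a good arm $i$, every target $K(a,r)<N$ satisfies $K(a,r)\Delta_i^2\le1$. Thus (4), Lemma 5 and (1) give $\mathbb P(Z_{i,r}<N)\le C\psi_r(N)$. By Markov's inequality, at most $c_0g/4$ good arms have $Z_{i,r}<N$, except with probability $C\psi_r(N)$.

Call a good arm *favorable* if $S_i(N)\ge c_0\sqrt N$. By Lemma 2(a) and Chernoff's bound, at least $c_0g/2$ arms are favorable, except with probability $e^{-cg}$. Outside these two exceptional events, at least $h=\lceil c_0g/4\rceil$ favorable arms reach count $N$ by the end of phase $r$.

Consider the event
$$H_i=\{S_i(N+l)-S_i(N)\ge-c_0\sqrt N-\epsilon l\ \text{ for all }l\ge1\}.$$
For a favorable arm, $H_i$ implies $W_i<N$. The inequality of Dubins and Savage [1965] states that a centered walk with step variance $v$ ever reaches the line $l\mapsto s+\epsilon l$, where $s>0$, with probability at most $1/(1+s\epsilon/v)$. Hence $\mathbb P(H_i)\ge c/\sqrt g$.

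List the favorable arms in the order in which they reach count $N$. Whether a given arm comes next in this list, and whether its predecessors satisfy their events $H_i$, does not depend on that arm's rewards after the $N$-th. By induction, the probability that the list has $h$ entries and that the first $h$ all fail is at most $(1-c/\sqrt g)^h\le e^{-c\sqrt g}$. This proves (11).

Combining (11) with part (ii) gives
$$\mathbb P(\rho>r)\le C\min\{1,(y/x_r)^{3/2}\}+\frac{Cy}{m\epsilon}+C\min\{e^{-c\sqrt g},x_r^{-21/20}\}.$$
In (10), these three terms contribute at most $Cy$, $Cy$ and $Ce^{-c\sqrt g/21}\le Cg^{-1/2}$, respectively. $\square$

### B.4 Regret bounds

**Proof of Theorem 2.** For $\epsilon\in\{2^{-3},2^{-4},\dots\}$, let $\mathcal C_\epsilon=\{i:4\epsilon<\Delta_i\le8\epsilon\}$ and $n_\epsilon=|\mathcal C_\epsilon|$. The initial pulls cost at most $n$. The classes with $\epsilon<1/m$ cost at most $8T/m$ in total. From now on, $\epsilon\ge1/m$ and $\rho=\rho(\epsilon)$.

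After phase $\rho\le L$, an arm $i\in\mathcal C_\epsilon$ can lead only if $\hat\mu_i(Z_i)\ge\mu^*-2\epsilon>\mu_i+\epsilon$. Therefore,
$$\text{after phase }\rho,\text{ arm }i\text{ leads only at counts at most }W_i^+(\epsilon).\tag{12}$$

We split the remaining pulls into three groups. *Leader pulls* are those made in Lines 5, 8 and 9.

*Leader pulls after phase $\rho$.* By (12) and Lemma 2(b), these cost at most $8\epsilon\,\mathbb EW_i^+(\epsilon)\le C/\epsilon\le Cm$ per arm. Their total cost is at most $Cnm$.

*Other leader pulls.* By (3), the class $\mathcal C_\epsilon$ receives at most $4nu_{\rho\wedge L}+T\mathbf 1\{\rho>L\}$ such pulls within the horizon. Let $p=1$ if $\epsilon<\Delta_2$, and $p=21/20$ otherwise. Lemma 6 gives $\mathbb P(\rho>r)\le Cx_r^{-p}$, so
$$\mathbb Eu_{\rho\wedge L}\le u_1+\sum_{r<L}u_{r+1}\mathbb P(\rho>r)\le Cm^2(m\epsilon)^{-p}.$$
The cost of the class is thus at most
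$$C\epsilon\,(nm^2+T)(m\epsilon)^{-p}=C\,(nm+T/m)\,(m\epsilon)^{1-p}.$$
At most three nonempty classes have $\epsilon<\Delta_2$. For the other classes, the factors $(m\epsilon)^{-1/20}$ have a bounded sum. The total cost is at most $C(nm+T/m)$.

*Trial pulls.* Let $a_i$ be the credit at the end of phase $L$. By (2), arm $i$ receives at most $8m\sqrt{u_{a_i}}$ trial pulls. For $i\in\mathcal C_\epsilon$, Definition 1 and (12) give
$$u_{a_i}\le32\max\{Z_{i,\rho\wedge L},\,W_i^+(\epsilon)\}.$$
We have $\mathbb E\sqrt{W_i^+(\epsilon)}\le C/\epsilon$. By Cauchy–Schwarz and (3),
$$\sum_{i\in\mathcal C_\epsilon}\sqrt{Z_{i,\rho\wedge L}}\le2\sqrt{n\,n_\epsilon\,u_{\rho\wedge L}}.$$
Lemma 6(iii) now bounds the trial cost of the class by
$$Cm\Bigl(n_\epsilon+\epsilon\sqrt{n\,n_\epsilon}+\sqrt{n\,n_\epsilon/g_\epsilon}\Bigr).$$

Summed over $\epsilon$, each of the first two terms in parentheses is at most $n$. For the third, positive integers $g,d$ satisfy
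$$\sqrt{g+d}-\sqrt g\ge\frac d{2\sqrt g+\sqrt d}\ge\frac13\sqrt{d/g}.$$
Since $n_\epsilon\le g_{8\epsilon}-g_\epsilon$, we get
$$\sum_\epsilon\sqrt{n_\epsilon/g_\epsilon}\le3\sum_\epsilon\bigl(\sqrt{g_{8\epsilon}}-\sqrt{g_\epsilon}\bigr)\le9\sqrt n.$$
So the trials cost at most $Cnm$. Adding the three groups proves the theorem. $\square$

**Proof of Theorem 3.** By Theorem 2, the first $4nm^2$ rounds cost at most $Cnm$. By (3), all phases are over after these rounds, so every later pull is a leader pull. By (2), arm 1 then has count at least $m$.

Suppose that $W_1^-(\Delta/2)<m$. Then a suboptimal arm $i$ can lead in a later round only if $\hat\mu_i(Z_i)\ge\mu_i+\Delta_i/2$, which forces $Z_i\le W_i^+(\Delta_i/3)$. By Lemma 2(b), these pulls cost at most $C/\Delta_i$ in expectation.

Otherwise, the nonnegative supermartingale $\exp(-\Delta S_1(k)/2-k\Delta^2/8)$ exceeds $e^{m\Delta^2/8}$ at some $k\ge m$. By Ville's inequality, this has probability at most $e^{-m\Delta^2/8}$, and on this event the regret is at most $T$. $\square$
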